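# Statistical and Computational Limits of False Discovery Rate Control for Nonparanormal Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Summary:** Debiased tests for partial correlations are usually justified when the maximum degree $s$ of the graph is of smaller order than $\sqrt n$. We ask whether false discovery rate (FDR) control needs this restriction. Consider a $p$-dimensional nonparanormal model with bounded eigenvalues and at least $mp$ partial correlations of magnitude $t$ or more, where $m\ge1$. For $s\lesssim n/\log p$, we construct a rank-based procedure that controls the FDR and finds most of these edges once
$$t\gtrsim\sqrt{(\log p)/n}+s\log p/(n\sqrt m).$$
Our lower bounds assume that $p\ge n^3$ and that $p$ is polynomial in $n$. When $mt\log^3p\to0$ and $s\gtrsim m+\log p$, this rate is optimal within a factor $\sqrt{\log p}$. Its analogue under a matrix $\ell_1$ bound is optimal up to constants when $mt\log^3p\to0$. The procedure takes exponential time. Under the planted clique hypothesis, no polynomial-time procedure succeeds when $\sqrt{(\log p)/n}\le t\le n^{-\delta}\min\{s/n,\sqrt{s/(nm)}\}$ for a fixed $\delta>0$. For $m=n^\mu$ with $\mu<1/2$ and signals of order $\sqrt{(\log p)/n}$, the critical exponent of the degree is therefore $(1+\mu)/2$ statistically and, under that hypothesis, $1/2$ computationally.

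**Key words:** FDR control; minimax lower bound; nonparanormal model; partial correlation; planted clique.

## 1. Introduction

Networks of genes or brain regions are often estimated by testing every pair of variables for conditional dependence. Such a network may contain a moderate number of strong connections among many weak ones. The weak connections cannot be detected individually, but together they can distort or conceal the strong ones. It is therefore useful to know how many of them a multiple testing procedure can tolerate.

For a single pair the answer is known. In a Gaussian graphical model with maximum degree $s$, Ren et al. (2015) showed that the minimax error for one precision coefficient has order $n^{-1/2}+s\log p/n$, provided $s\lesssim n/\log p$ and $p\ge s^\nu$ for some $\nu>2$. Root-$n$ inference thus requires $s\lesssim\sqrt n/\log p$. Gu et al. (2015) and Barber and Kolar (2018) reached this order under the nonparanormal (NPN) model of Liu et al. (2009).

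Multiple testing procedures built on entrywise normal approximations inherit this restriction. Liu (2013) controls the FDR for Gaussian data when $s=o\{\sqrt n/(\log p)^{3/2}\}$, and He et al. (2017) treat the NPN model under a stronger condition. The regularized rank-based nodewise regression (RRNR) of Hu and Qiu (2023) requires $ss_1^2=o\{n^{1/2-2\delta_0}/(\log p)^2\}$, where $s_1$ is the matrix $\ell_1$ norm of the precision matrix and $\delta_0>0$ is small. They also assume, separately, a lower bound on the number of strong edges.

However, a lower bound for one entry does not show that the $\sqrt n$ restriction is necessary. A procedure that makes many discoveries can afford many errors. The relevant question is how many entries can be hard *at the same time*, when every node must obey the same degree bound.

In this paper, we show that sparsity and the number of strong edges trade off against each other. With $m$ strong edges per node, signals of order $\sqrt{(\log p)/n}$ can be found with FDR control up to degree $\sqrt{nm/\log p}$. For $p\ge n^3$ polynomial in $n$, and $m$ polynomially smaller than $\sqrt n$, they cannot be found beyond degree $\sqrt{nm}$. In the same dimensions, the planted clique hypothesis implies that efficient procedures cannot improve the exponent $1/2$ as long as $m$ is polynomially smaller than $s$. Both lower bounds come from one construction, in which all the strong edges of a graph are concealed by weak edges into a shared set of nodes.

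Section 2 introduces the model and the risk. Section 3 gives the procedures and relates them to earlier work. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Supporting Information.

## 2. Preliminary and Model

For a matrix $A$, let $A_{(j)}$ be its $j$th column, and let $|A|_\infty$, $\|A\|$ and $\|A\|_F$ be its entrywise maximum, spectral and Frobenius norms. Write $\langle A,B\rangle=\mathrm{tr}(A^{\rm T}B)$, and let $A\circ B$ be the entrywise product. Trigonometric functions act entrywise. Vector norms are $|a|_q$. Put
$$L=\log p,\qquad \lambda=(L/n)^{1/2}.$$

We observe i.i.d. vectors $Z_1,\dots,Z_n\in\mathbb R^p$. After unknown strictly increasing transformations of its coordinates, $Z_i$ has distribution $N(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is a correlation matrix. Let $\Omega=(\omega_{ij})=\Sigma^{-1}$. The NPN partial correlations are $\rho_{ij}=-\omega_{ij}(\omega_{ii}\omega_{jj})^{-1/2}$, and the hypotheses are
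$$H_{0,ij}:\rho_{ij}=0\quad\text{vs.}\quad H_{a,ij}:\rho_{ij}\ne0,\qquad i<j.\tag{2.1}$$

Fix $M>1$. Among inverse correlation matrices with eigenvalues in $[1/M,M]$, define
$$\mathcal G_0(s)=\{\Omega:\max_j|\Omega_{(j)}|_0\le s\},\qquad \mathcal G_1(s_1)=\{\Omega:\max_j|\Omega_{(j)}|_1\le s_1\},$$
$$\mathcal G(s)=\Big\{\Omega:\max_j\sum_i\min(1,|\omega_{ij}|/\lambda)\le s\Big\}.$$
The first two classes correspond to the two sparsity parameters of Hu and Qiu (2023). The third is the capped-$\ell_1$ class of Ren et al. (2015), and it contains both $\mathcal G_0(s)$ and $\mathcal G_1(s\lambda)$.

Let $\mathcal M_t=\{(i,j):i<j,\ |\rho_{ij}|\ge t\}$ be the set of strong edges. For a possibly randomized rejection set $\mathcal T$, the false discovery proportion and the missed proportion are
$$\mathrm{FDP}=\frac{|\{(i,j)\in\mathcal T:\rho_{ij}=0\}|}{\max(1,|\mathcal T|)},\qquad \mathrm{MP}=\frac{|\mathcal M_t\setminus\mathcal T|}{|\mathcal M_t|}.$$
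For a class $\mathcal G$, let
$$\mathrm{Risk}_{m,t}(\mathcal T;\mathcal G)=\sup\ \mathrm E(\mathrm{FDP}+\mathrm{MP}),\tag{2.2}$$
where the supremum is over NPN distributions with $\Omega\in\mathcal G$ and $|\mathcal M_t|\ge mp$. Risks of this type were studied in sequence models by Arias-Castro and Chen (2017) and Rabinovich et al. (2020). A procedure is not penalized for missing or for reporting a weak edge. Rejecting nothing has risk one.

## 3. Method

In this section, we construct three estimators of $\Omega$ and turn them into tests of (2.1). The bounds $s$ and $M$ are treated as known. The constants $C_1,\dots,C_4$ depend only on $M$ and are chosen sufficiently large, in that order.

### 3.1 Rank-based minimum distance procedure

The population Kendall's tau matrix is $\tau(\Omega)=(2/\pi)\arcsin(\Omega^{-1})$. Split the sample into two halves with Kendall matrices $\hat\tau_1,\hat\tau_2$, and put $\hat\Sigma_i=\sin(\pi\hat\tau_i/2)$. Define a pilot estimator and its debiased version by
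$$\tilde\Omega_{(j)}\in\arg\min\{|w|_1:|\hat\Sigma_1w-e_j|_\infty\le C_1\lambda\},\qquad \check\Omega=\tilde\Omega+\tilde\Omega^{\rm T}-\tilde\Omega^{\rm T}\hat\Sigma_2\tilde\Omega.\tag{3.1}$$
Both are computable in polynomial time.

Let $a=C_2s\lambda$ and $r=\lceil a^2\rceil$. Let $\mathcal B$ be the finite set of matrices whose $j$th column, for every $j$, has the form
$$\tilde\Omega_{(j)}+\frac ar\sum_{i=1}^r\zeta_{ij},\qquad \zeta_{ij}\in\{0,\pm e_1,\dots,\pm e_p\}.$$
For $1\le\nu\le p^2$, let $\mathcal A_\nu$ consist of the matrices
$$A=\cos(\pi\hat\tau_1/2)\circ(B_1FB_2^{\rm T}),$$
where $B_1,B_2\in\mathcal B$ and $F\in\{0,\pm1\}^{p\times p}$ has $\nu$ nonzero entries. Put $\gamma_\nu=\lambda(\nu+pr)^{1/2}$, and let $[A]_\nu$ be $A$ with its singular values capped at $\|A\|_F/\gamma_\nu$.

The proposed estimator $\hat\Omega$ is any $\Omega'\in\mathcal G(s)$ satisfying
$$|\tau(\Omega')-\hat\tau_1|_\infty\le C_1\lambda,\qquad \max_j|\Omega'_{(j)}-\tilde\Omega_{(j)}|_1\le a,\tag{3.2}$$
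$$|\langle[A]_\nu,\hat\tau_2-\tau(\Omega')\rangle|\le C_3\gamma_\nu\|A\|_F\quad\text{for all }\nu\text{ and }A\in\mathcal A_\nu.\tag{3.3}$$
An estimator whose constraints are infeasible is set to the identity.

### 3.2 Multiple testing procedure

Given an estimator $\bar\Omega$ and a function $Q$, let $\mathcal T(x)=\{(i,j):i<j,\ |\bar\omega_{ij}|\ge x\}$. We reject the pairs in $\mathcal T(x^*)$, where
$$x^*=\min\{x\in\{C_4\lambda,2C_4\lambda,4C_4\lambda,\dots\}:Q(x)\le\alpha|\mathcal T(x)|\}.\tag{3.4}$$
If no such $x$ exists, nothing is rejected.

Let $\hat{\mathcal T}$ be the result for $\hat\Omega$ with $Q(x)=C_4p(1+s^2\lambda^2)\lambda^2/x^2$. For a polynomial-time procedure, apply (3.4) to $\tilde\Omega$ with $Q(x)=C_4ps\lambda^2/x^2$, and add all pairs with $|\check\omega_{ij}|\ge C_4(\lambda+s\lambda^2)$. Call this set $\check{\mathcal T}$. Neither procedure uses $m$ or $t$.

### 3.3 Connections to the existing methods

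The pilot in (3.1) is the rank version of CLIME (Cai et al., 2011; Xue and Zou, 2012), and the debiasing step follows Janková and van de Geer (2015). Rule (3.4) has the form used by Liu (2013) and Hu and Qiu (2023), with a bound on the number of large errors in place of a normal tail probability.

The new estimator rests on the identity
$$\langle F,\Omega-\Omega'\rangle=\langle\Omega F\Omega',\Sigma'-\Sigma\rangle,\qquad \Sigma'=(\Omega')^{-1}.\tag{3.5}$$
The matrix $\Omega F\Omega'$ is bilinear in $(\Omega,\Omega')$, so the two factors may be replaced by independent unbiased approximations. These need only $r\asymp1+s^2\lambda^2$ terms per column, and their cost is shared by all the pairs in $F$. The approximation is Maurey's empirical method (Pisier, 1981), and matching a finite family of statistics is in the spirit of Yatracos (1985).

## 4. Theory

In this section, we give the guarantees of the two procedures and then the lower bounds. The letters $c$ and $C$ denote positive constants that do not depend on $n,p,s,m,t$.

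**Condition 1.** $1\le s\le c_0n/\log p$, for a sufficiently small $c_0$ depending on $M$.

**Condition 2.** $n\to\infty$ and $n^3\le p\le n^\xi$ for a fixed $\xi\ge3$.

Condition 1 is used only for the upper bounds, and Condition 2 only for the lower bounds. The latter lies within the polynomial growth allowed by Hu and Qiu (2023).

**Proposition 1.** *Under Condition 1, for every $\Omega\in\mathcal G(s)$, the following hold with probability at least $1-C/p$.*

*(i) $\|\tilde\Omega-\Omega\|_F^2\le Cps\lambda^2$ and $|\check\Omega-\Omega|_\infty\le C(\lambda+s\lambda^2)$.*

*(ii) For all $x\ge C\lambda$,*
$$|\{(i,j):|\hat\omega_{ij}-\omega_{ij}|\ge x\}|\le Cp(1+s^2\lambda^2)\lambda^2/x^2.$$

Part (i) gives the familiar rates. Its Frobenius bound allows $Cps\lambda^2/x^2$ errors of size $x$. When $s\lambda\ge1$, part (ii) multiplies this count by the small factor $s\log p/n$.

**Theorem 1.** *Assume Condition 1, $\Omega\in\mathcal G(s)$ and $\alpha\in(0,1)$. With probability at least $1-C/p$, both $\hat{\mathcal T}$ and $\check{\mathcal T}$ have $\mathrm{FDP}\le\alpha$. On the same event, if $|\mathcal M_t|\ge mp$ with $m\ge1$, then*

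*(i) $\hat{\mathcal T}$ has $\mathrm{MP}\le\alpha$ whenever $t\ge C_\alpha(\lambda+s\lambda^2/\sqrt m)$;*

*(ii) $\check{\mathcal T}$ has $\mathrm{MP}\le\alpha$ whenever $t\ge C_\alpha\{\lambda+\min(s\lambda^2,\lambda\sqrt{s/m})\}$.*

*Here $C_\alpha$ depends only on $\alpha$ and $M$.*

Thus the single-entry term $s\log p/n$ can be divided by $\sqrt m$. The next theorem shows that this is the largest possible gain, up to the stated factors, when $mt$ is small.

**Theorem 2.** *Assume Condition 2, $1\le m\le n$ and $mt\log^3p\to0$.*

*(i) If $s_1\ge2$ and $t=o\{\lambda(1+s_1/\sqrt m)\}$, then $\inf_{\mathcal T}\mathrm{Risk}_{m,t}\{\mathcal T;\mathcal G_1(s_1)\}\to1$.*

*(ii) If $s\ge40(m+\log p)$ and*
$$t=o\Big[\lambda+\frac sn\max\Big\{\frac{\log p}m,\Big(\frac{\log p}m\Big)^{1/2}\Big\}\Big],$$
*then $\inf_{\mathcal T}\mathrm{Risk}_{m,t}\{\mathcal T;\mathcal G_0(s)\}\to1$.*

*Both statements hold even if the data are known to be Gaussian.*

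Let $t^*=\lambda(1+s_1/\sqrt m)$ with $s_1\ge2$, and suppose $mt^*\log^3p=O(1)$. Theorem 1 with $s=s_1/\lambda$ and Theorem 2(i) show that $t^*$ is the exact order of the boundary over $\mathcal G_1(s_1)$. In this range, signals of order $\lambda$ can be found if and only if $s_1^2\lesssim m$. Over $\mathcal G_0(s)$, the two bounds differ by at most a factor $\sqrt{\log p}$.

The closest earlier construction is that of Ren et al. (2015), where undetectable weak edges shift one precision coefficient. Placing copies of such a construction on disjoint sets of nodes does not give Theorem 2, since almost all nodes would then carry only weak edges. Our copies share the endpoints of their weak edges, and a fixed-point argument cancels the resulting interaction. We then examine one copy conditionally on the others, as Cai et al. (2016) do with the rows of a precision matrix.

The procedure $\hat{\mathcal T}$ involves exponentially many constraints. To study efficient procedures, we use the following assumption.

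**Condition 3 (planted clique hypothesis).** Fix any $\epsilon\in(0,1/2)$. Consider testing the random graph $G(V,1/2)$ against the same graph with a clique added on $\lceil V^{1/2-\epsilon}\rceil$ uniformly chosen vertices. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has lower limit at least one.

We count real arithmetic and draws from explicit univariate densities as single steps. A test may use a bounded number of constants that depend on $V$.

**Theorem 3.** *Assume Conditions 2 and 3, $s\le n$ and $m\ge1$. Suppose that, for a fixed $\delta>0$,*
$$\lambda\le t\le n^{-\delta}\min\Big\{\frac sn,\Big(\frac s{nm}\Big)^{1/2}\Big\}.$$
*Then every polynomial-time procedure $\mathcal T$ satisfies $\liminf\mathrm{Risk}_{m,t}\{\mathcal T;\mathcal G_0(s)\}\ge1$, even for Gaussian data.*

Theorem 3 does not require $mt$ to be small. For $t\ge\lambda$, it matches Theorem 1(ii) up to an arbitrarily small power of $n$.

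Planted clique reductions were developed for sparse principal components, submatrix detection and canonical correlations by Berthet and Rigollet (2013), Ma and Wu (2015) and Gao et al. (2017). We borrow the conversion of bits into Gaussian variables from this literature; see also Brennan et al. (2018). Brennan et al. (2021) give statistical query and low-degree lower bounds for detecting a planted Gaussian graphical model. The additional difficulty here is that a procedure need only find a small fraction of the strong edges, and its true discoveries of weak edges can pay for many false ones.

**Corollary 1.** *Assume Condition 2. Let $s=n^\beta$ and $m=n^\mu$ with fixed $0\le\mu<\beta<1$. Let $t=C_*\lambda$, where $C_*$ is a sufficiently large constant depending on $\alpha$ and $M$. Over $\mathcal G_0(s)$:*

*(i) If $\beta<1/2$, risk at most $2\alpha+o(1)$ is attainable in polynomial time.*

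*(ii) If $1/2<\beta<(1+\mu)/2$, risk at most $2\alpha+o(1)$ is attainable. Under Condition 3, every polynomial-time procedure has risk at least $1-o(1)$.*

*(iii) If $\beta>(1+\mu)/2$ and $\mu<1/2$, every procedure has risk at least $1-o(1)$.*

The corollary follows by substitution in Theorems 1–3.

## 5. Discussion

This paper examines how far the sparsity conditions for testing NPN partial correlations can be relaxed. When strong edges are numerous, the $\sqrt n$ restriction is not a statistical limit for FDR control. Under the planted clique hypothesis and the conditions of Corollary 1, it is a computational limit. It then applies to RRNR and to every efficient modification of it. Unknown marginal transformations do not change any of these exponents.

Three questions remain open. First, Theorem 2 does not cover large $mt$, so we do not know whether the exponent $(1+\mu)/2$ is optimal for $\mu\ge1/2$. Second, a factor $\sqrt{\log p}$ separates the bounds over $\mathcal G_0(s)$. Third, the boundary may be different when $p<n^3$. The procedures of Section 3 serve to establish rates. We have not optimized their constants or studied them numerically.

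## Supporting Information

We use five standard facts.

**(F1) Hanson–Wright inequality.** Let $x$ be a centered random vector. Suppose it has independent coordinates bounded by 2 (Rudelson and Vershynin, 2013), or is a $C$-Lipschitz image of a standard Gaussian vector (Adamczak, 2015). Then $Y=x^{\rm T}Ax-\mathrm E\,x^{\rm T}Ax$ satisfies
$$\mathbb P(|Y|>u)\le2\exp\{-c\min(u^2/\|A\|_F^2,\ u/\|A\|)\}.$$
Consequently, $\mathrm Ee^{zY}\le\exp(Cz^2\|A\|_F^2)$ for $|z|\le c/\|A\|$.

**(F2) Matrix Bernstein and Chernoff inequalities** (Tropp, 2012). Let $A_i$ be independent centered $p\times p$ matrices with $\|A_i\|\le u$. Suppose $\sum\mathrm EA_iA_i^{\rm T}$ and $\sum\mathrm EA_i^{\rm T}A_i$ have norms at most $v$. With probability $1-O(p^{-10})$,
$$\Big\|\sum A_i\Big\|^2+\Big\|\sum A_iA_i^{\rm T}\Big\|\le C(vL+u^2L^2).$$

**(F3) Bernstein's inequality.** Let $S$ be a sum of independent variables in $[0,u]$. Then $|S-\mathrm ES|\le\mathrm ES/4+CuL$ with probability at least $1-p^{-20}$.

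**(F4) Efron–Stein inequality.** If $Y$ is a function of independent inputs and $Y_i$ does not depend on the $i$th input, then $\mathrm{var}(Y)\le\sum_i\mathrm E(Y-Y_i)^2$.

**(F5) Sampling from an urn** (Diaconis and Freedman, 1980). For an urn of $V$ balls in two colors, the color sequences of $u$ draws with and without replacement are within total variation $4u/V$.

### Web Appendix A. Proofs of the upper bounds

Write $\tau=\tau(\Omega)$. Let $\hat\tau$ and $\hat\Sigma$ be computed from either half of the sample.

**Lemma 1.** *For a fixed matrix $A$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\langle A,\hat\tau-\tau\rangle|\le C\{\|A\|_F(x/n)^{1/2}+\|A\|x/n\}.$$

*Proof.* We may take $A$ symmetric with zero diagonal, since this at most doubles its norms. The kernel of the U-statistic $\langle A,\hat\tau\rangle$ is distributed as $S^{\rm T}AS$, where $S=\mathrm{sign}(G)$ and $G\sim N(0,\Sigma)$.

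As in Barber and Kolar (2018), write $G=G'+M^{-1/2}G''$, where $G'$ and $G''$ are independent and $G''$ is standard normal. The vector $u=\mathrm E(S\mid G')$ has entries $2\Phi(M^{1/2}G_j')-1$. It is therefore a centered $C$-Lipschitz image of a standard Gaussian vector. Given $G'$, the vector $w=S-u$ has independent, centered, bounded coordinates. Decompose
$$S^{\rm T}AS=w^{\rm T}Aw+2w^{\rm T}Au+u^{\rm T}Au.$$
The first term has conditional mean zero. Fact (F1) applies to it conditionally, and to the third term directly.

For the second term, let $\zeta$ be an independent standard normal vector. Hoeffding's lemma and the sub-Gaussianity of $u$ give, for $|z|\le c/\|A\|$,
$$\mathrm Ee^{2zw^{\rm T}Au}\le\mathrm Ee^{2z^2|Au|_2^2}=\mathrm Ee^{2z\zeta^{\rm T}Au}\le\mathrm Ee^{Cz^2|A\zeta|_2^2}\le e^{C'z^2\|A\|_F^2}.$$
By Hölder's inequality, the centered kernel obeys a bound of the same form. A U-statistic is an average of means of independent copies of its kernel, here at least $cn$ copies. Jensen's inequality and Chernoff's bound finish the proof. ∎

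We also need to linearize the sine transform. Suppose $\tau'$ and $\tau''$ are within $C\lambda$ of $\tau$ entrywise. The mean value theorem gives
$$\sin(\pi\tau'/2)-\Sigma=\tfrac\pi2\cos(\pi\tau''/2)\circ(\tau'-\tau)+R,\qquad |R_{ij}|\le C\lambda^2(|\sigma_{ij}|+\lambda).\tag{A.1}$$
The rows of $\Sigma$ have Euclidean norm at most $M$, so
$$|u^{\rm T}Rw|\le C\lambda^2|u|_1(|w|_2+\lambda|w|_1).\tag{A.2}$$

Call $u$ *regular* if $|u|_2\le C$ and $|u|_1\le C/\lambda$. Columns of matrices in $\mathcal G(s)$ are regular, because their $\ell_1$ norms are at most $M\sqrt s+s\lambda$. Lemma 1 and (A.1)–(A.2), with $\tau'=\hat\tau$ and $\tau''=\tau$, show that for fixed regular $u,w$,
$$|\hat\tau-\tau|_\infty\le C\lambda\quad\text{and}\quad|u^{\rm T}(\hat\Sigma-\Sigma)w|\le C\lambda\tag{A.3}$$
with probability $1-O(p^{-4})$.

**Lemma 2.** *With probability $1-O(p^{-1})$, every $j$ satisfies $|\tilde\Omega_{(j)}-\Omega_{(j)}|_2\le C\sqrt s\lambda$ and $|\tilde\Omega_{(j)}-\Omega_{(j)}|_1\le Cs\lambda$.*

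*Proof.* Let $E=\frac\pi2\cos(\pi\tau/2)\circ(\hat\tau_1-\tau)$, and let $d_0=\lfloor c_1/\lambda^2\rfloor$ for a small constant $c_1$. Apply Lemma 1 over $1/4$-nets of the $d_0$-sparse unit vectors, which have at most $(9p)^{d_0}$ points in total. This gives $|u^{\rm T}Ew|\le C\sqrt{c_1}$ for all $d_0$-sparse unit vectors $u,w$.

Split an arbitrary vector $v$ into blocks of $d_0$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|v|_2+|v|_1/\sqrt{d_0}$. With (A.2) and a small enough $c_1$, we obtain
$$v^{\rm T}\hat\Sigma_1v\ge|v|_2^2/(2M)-C\lambda^2|v|_1^2\quad\text{for all }v.\tag{A.4}$$

By (A.3), $\Omega_{(j)}$ is feasible in (3.1). At most $s$ of its entries exceed $\lambda$ in magnitude, and the others have $\ell_1$ norm at most $s\lambda$. Hence $v=\tilde\Omega_{(j)}-\Omega_{(j)}$ satisfies
$$|v|_1\le2\sqrt s|v|_2+2s\lambda,\qquad v^{\rm T}\hat\Sigma_1v\le2C_1\lambda|v|_1.$$
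Substituting in (A.4) gives $|v|_2^2\le C(\sqrt s\lambda|v|_2+s\lambda^2+s\lambda^2|v|_2^2)$. Condition 1 absorbs the last term, and both bounds follow. ∎

**Proof of Proposition 1.** The Frobenius bound follows from Lemma 2. Next,
$$\check\Omega-\Omega=-(\tilde\Omega-\Omega)^{\rm T}\Sigma(\tilde\Omega-\Omega)-\tilde\Omega^{\rm T}(\hat\Sigma_2-\Sigma)\tilde\Omega.$$
The first term is $O(s\lambda^2)$ entrywise by Lemma 2. The second is $O(\lambda)$ by (A.3), applied conditionally on the first half. This proves (i).

For (ii), the true $\Omega$ satisfies (3.2) by (A.3) and Lemma 2. The family $\mathcal A_\nu$ depends only on the first half, and
$$\log|\mathcal A_\nu|\le2pr\log(2p+1)+\nu\log(2p^2)\le Cn\gamma_\nu^2.$$
Apply Lemma 1 to each $[A]_\nu$, with $x$ a large multiple of $n\gamma_\nu^2$. A union bound shows that $\Omega$ satisfies (3.3) with probability $1-O(p^{-1})$. We work on these events and put $\Delta=\tau(\hat\Omega)-\tau$.

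The power series of $(2/\pi)\arcsin$ has nonnegative coefficients summing to one. Entrywise powers of a correlation matrix do not increase its spectral norm. Hence $\|\Delta\|\le2M$. The singular values of $A-[A]_\nu$ sum to at most $\gamma_\nu\|A\|_F$. Since both $\Omega$ and $\hat\Omega$ satisfy (3.3), it follows that
$$|\langle A,\Delta\rangle|\le C\gamma_\nu\|A\|_F\quad\text{for all }A\in\mathcal A_\nu.\tag{A.5}$$

Now hold the data fixed and draw $B_1\in\mathcal B$ at random. For column $j$, let $u=\Omega_{(j)}-\tilde\Omega_{(j)}$. Independently let each $\zeta_{ij}$ equal $\mathrm{sign}(u_l)e_l$ with probability $|u_l|/a$, for $l=1,\dots,p$, and zero otherwise. The columns of $B_1$ are independent, and each has total variance at most $a^2/r\le1$. Thus
$$\mathrm EB_1=\Omega,\qquad \mathrm EB_1^{\rm T}B_1\preceq(M^2+1)I.$$
By (3.2), we can draw an independent $B_2$ in the same way with mean $\hat\Omega$. For any sign matrix $F$ with $\nu$ nonzero entries,
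$$\mathrm E\|B_1FB_2^{\rm T}\|_F^2=\mathrm{tr}\{F^{\rm T}(\mathrm EB_1^{\rm T}B_1)F(\mathrm EB_2^{\rm T}B_2)\}\le(M^2+1)^2\nu.$$
Averaging (A.5) over $B_1$ and $B_2$ gives
$$|\langle\Omega F\hat\Omega,\ \cos(\pi\hat\tau_1/2)\circ\Delta\rangle|\le C\gamma_\nu\sqrt\nu.$$

Use (A.1) with $\tau'=\tau(\hat\Omega)$ and $\tau''=\hat\tau_1$. By (A.2), its remainder satisfies $|\Omega R\hat\Omega|_\infty\le C\lambda$. Identity (3.5) then yields
$$|\langle F,\Omega-\hat\Omega\rangle|\le C\lambda\{\nu(\nu+pr)\}^{1/2}.$$
Let $F$ record the signs of the errors of magnitude at least $x$. Then $\nu x^2\le C^2\lambda^2(\nu+pr)$. For $x\ge2C\lambda$, this gives $\nu\le2C^2pr\lambda^2/x^2$. ∎

**Proof of Theorem 1.** Work on the event of Proposition 1. In both uses of (3.4), $Q(x)$ bounds the number of errors of magnitude at least $x$. Hence $\mathcal T(x^*)$ contains at most $Q(x^*)\le\alpha|\mathcal T(x^*)|$ false discoveries. The pairs added from $\check\Omega$ contain none.

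Suppose $t\ge4C_4\lambda$ and $Q(t/4)\le\alpha mp/2$. Choose a grid point $x\in(t/4,t/2]$. Since $\omega_{jj}\ge1$, we have $|\omega_{ij}|\ge|\rho_{ij}|$. Therefore $\mathcal T(x)$ misses at most $Q(x)\le\alpha mp/2$ strong edges, and $|\mathcal T(x)|\ge mp/2$. It follows that $x^*\le x$ and $\mathrm{MP}\le\alpha$.

The two choices of $Q$ give (i) and the term $\lambda\sqrt{s/m}$ in (ii). If $t\ge2C_4(\lambda+s\lambda^2)$, the pairs added from $\check\Omega$ include all of $\mathcal M_t$. ∎

### Web Appendix B. A prior that conceals every strong edge

Assume Condition 2, and let $t,k,h$ satisfy
$$t\ge c\lambda,\qquad k\to\infty,\qquad h\ge1,\qquad(h+k)tL^3\to0.\tag{B.1}$$
In particular, $h+k=o(\sqrt n)$. We use three designs, each specifying an entry size $b$ and a thinning probability $f$.

| Design | Used for | Restriction | $f^2$ | $b^2f^2$ |
|---|---|---|---|---|
| I | Theorem 2(i) | $h=1$ | $1$ | $\lambda^2/(720k)$ |
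| II | Theorem 2(ii) | $h=1$ | $\min(1,L/k)$ | $\lambda^2/(720k)$ |
| III | Theorem 3 | $k\ge n^c$ | $1$ | $1/(nL^2)$ |

Put $N=4t/(bf)^2$. In every design, for large $n$,
$$b=o(\lambda),\qquad kf^2\ge1,\qquad N\le n,\qquad Nf^2\ge t/\lambda^2\gg kL^3.\tag{B.2}$$

Divide the nodes into a *pool* $P$ of size $q=\lceil p/2\rceil$ and $\lfloor p/(2n)\rfloor$ *cells* of size $n$. Any remaining nodes are isolated. Each cell has $H=\lfloor hn/(2k)\rfloor$ *groups*. Independently across nodes, each node of a cell joins the member set $K_g$ of its group $g$ with probability $k/n$. In Designs I and II, a node's $H$ membership events are mutually exclusive. In Design III they are independent.

Given the member sets, draw the following independently for each group $g$ in a cell $J$:

- a vector $y_g$ with independent random signs on $K_g$ and zeros elsewhere;
- a vector $z_g$ supported on $P$, whose entries there are independent, equal to each of $\pm1$ with probability $N/(2q)$, and zero otherwise;
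- a matrix $U_g$ of independent Bernoulli($f$) entries.

Define the $p\times p$ matrices
$$W_g=b(y_gz_g^{\rm T})\circ U_g,\qquad\Theta_g=\theta W_gW_g^{\rm T}-W_g-W_g^{\rm T},\qquad\Theta=I+\sum_g\Theta_g,$$
where $\theta\in[1,2]$ is chosen below. The first term of $\Theta_g$ creates strong edges within $K_g$. The other two create weak edges from $K_g$ to the pool.

The data matrix $X$ has i.i.d. $N(0,\Theta^{-1})$ rows if $\|\Theta-I\|\le1/2$, and standard normal rows otherwise. In the first case, $\Omega$ is obtained from $\Theta$ by standardizing the variances.

**Choice of $\theta$.** Call a collection of groups *tame* if $\|\sum W_g\|\le1/8$ and $\|\sum W_gW_g^{\rm T}\|\le1/8$, with sums over the collection. This event does not involve $\theta$, and it implies $\|\sum\Theta_g\|\le3/8$.

For a cell $J$, let $\Gamma=(\Theta_{J^cJ^c})^{-1}$ if the groups outside $J$ are tame, and let $\Gamma=I$ otherwise. Then $\Gamma$ is independent of the groups in $J$, and $\|\Gamma\|\le2$. For $l\in P$, we have $\Gamma_{ll}\ge1$ because $\Theta_{ll}=1$. By symmetry, $\mathrm E\Gamma_{ll}$ does not depend on $J$ or on $l\in P$. As a function of $\theta$, it is a continuous map from $[1,2]$ into itself. We fix $\theta$ so that
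$$\mathrm E\Gamma_{ll}=\theta.\tag{B.3}$$

Let $\bar h=1$ in Designs I and II, and let $\bar h=ChL$ with a large $C$ in Design III. Put $d=3\bar hNf$ and $D=dL^3$.

**Lemma 3.** *Any fixed collection of groups is tame with probability $1-O(p^{-10})$. Moreover, the following hold with probability tending to one.*

*(a) $\|\Theta-I\|=o(1)$, and every column of $\Omega$ has at most $d$ nonzero entries.*

*(b) In Design I, $\max_j|\Omega_{(j)}|_1\le1+o(1)+Ct\sqrt k/\lambda$.*

*(c) Every pair in $\mathcal M_t$ lies in a common group, and each node shares a group with at most $C\bar hkL$ others.*

*(d) $|\mathcal M_t|\ge phk/10$.*

*Proof.* By (F3), with probability $1-O(p^{-10})$, all $|K_g|\le CkL$ and every node belongs to at most $\bar h$ groups. Condition on such member sets. The $W_g$ are then independent and symmetrically distributed.

By (F3) and (B.2), with probability $1-O(p^{-10})$ every $W_g$ has at most $2Nf$ nonzero entries per row and $CkfL$ per column. Then
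$$\|W_g\|^2\le b^2(2Nf)(CkfL)\le CtkL.$$
The matrices $\sum\mathrm EW_gW_g^{\rm T}$ and $\sum\mathrm EW_g^{\rm T}W_g$ are diagonal, with entries at most $\bar hNb^2f\le C(h+k)tL$. Apply (F2) to the matrices $W_g\mathbb I(\|W_g\|^2\le CtkL)$, which are still centered. For any fixed collection, this gives
$$\Big\|\sum W_g\Big\|^2+\Big\|\sum W_gW_g^{\rm T}\Big\|\le C(h+k)tL^3=o(1).$$
This proves tameness and $\|\Theta-I\|=o(1)$. Standardization therefore multiplies the entries of $\Theta$ by $1+o(1)$, uniformly.

A cell node has at most $2\bar hNf$ pool neighbors and $C\bar hkL$ other neighbors. The degree of a pool node is at most a sum of independent contributions from the groups. These are bounded by $CkL$ and have total mean at most $\bar hNf$. By (F3), the sum is at most $2\bar hNf+CkL^2$. Now (B.2) gives (a).

In Design I, the weak edges contribute at most $db=Ct\sqrt k/\lambda$ to a column's $\ell_1$ norm. The within-group entries of $\Theta-I$ contribute at most $CtkL=o(1)$. This gives (b).

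Entries between a cell and the pool are at most $b$ in Designs I and II. By (F3), they are at most $CLb$ in Design III. Both bounds are $o(t)$, which gives (c).

If $i$ and $j$ share exactly one group, then $|\Theta_{ij}|$ is $\theta b^2$ times a binomial variable with mean $Nf^2$. By (F3), all such entries are at least $2t$, so these pairs lie in $\mathcal M_t$. Their expected number is
$$\{1-o(1)\}\frac p{2n}\binom n2H\frac{k^2}{n^2}=\{1-o(1)\}\frac{phk}8.$$
The cells are independent and each contributes at most $n^2$ pairs. The variance is thus at most $n^2$ times the mean, and Chebyshev's inequality gives (d). ∎

For a procedure $\mathcal T$, let $\mathcal L_j$ be the set of neighbors of $j$ in $\mathcal T$ if there are at most $D$ of them. Otherwise let $\mathcal L_j$ be empty.

**Lemma 4.** *Suppose $hk\ge10m$, the prior gives $\mathcal G$ probability tending to one, and $\mathrm{Risk}_{m,t}(\mathcal T;\mathcal G)\le1-\eta$ for a fixed $\eta>0$. Then, for large $n$, there are a group $g$ and a node $j$ in its cell such that*
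$$\mathbb P(|\mathcal L_j\cap K_g|\ge c_\eta k\mid j\in K_g)\ge c_\eta,\tag{B.4}$$
*where $c_\eta>0$ depends only on $\eta$.*

*Proof.* By Markov's inequality, with probability at least $\eta/2-o(1)$ we have both $\mathrm{FDP}+\mathrm{MP}\le1-\eta/2$ and the conclusions of Lemma 3. There are at most $pd/2$ nonnull pairs, so on this event
$$|\mathcal T|\le pd/\eta,\qquad|\mathcal T\cap\mathcal M_t|\ge\eta phk/20.$$
At most $2p/(\eta L^3)$ nodes have more than $D$ neighbors in $\mathcal T$. By Lemma 3(c), these nodes meet $o(phk)$ strong edges. Hence
$$\sum_g\sum_j\mathrm E\{\mathbb I(j\in K_g)|\mathcal L_j\cap K_g|\}\ge c\eta^2phk.$$
There are at most $phn/(4k)$ pairs $(g,j)$ with $j$ in the cell of $g$, and each has $\mathbb P(j\in K_g)=k/n$. One of them therefore satisfies $\mathrm E(|\mathcal L_j\cap K_g|\mid j\in K_g)\ge c\eta^2k$. Since $\mathrm E(|K_g|^2\mid j\in K_g)\le Ck^2$, the Paley–Zygmund inequality gives (B.4). ∎

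The next lemma shows that the strong edges of a group reveal essentially nothing beyond a noisy copy of its weak edges.

**Lemma 5.** *Fix a group $g$ in a cell $J$ and a node $j\in J$, and condition on $j\in K_g$. Let $\mathcal O$ denote the variables of all other groups. Let $\sigma=1/(6\sqrt n)$ and $Y=W_g+\sigma G$, where $G$ has independent standard normal entries on $J\times P$ and zeros elsewhere. There is a randomized polynomial-time map $(\mathcal O,Y)\mapsto X'$ such that the laws of $(K_g,X)$ and $(K_g,X')$ are within total variation $o(1)$, uniformly in $g$ and $j$.*

*Proof.* Consider three collections: all groups, all groups except $g$, and the groups outside $J$. The conditioning event has probability $k/n$, so all three are tame with conditional probability $1-o(1)$. Let $W_0$ be the sum of the matrices $W_{g'}$ of the other groups in $J$. We view $W_0$, $W_g$ and $Y$ as $J\times J^c$ matrices.

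*Step 1: the map.* Given $X_J$, the matrix $X_{J^c}$ has mean $X_J(W_0+W_g)\Gamma$ and independent Gaussian rows with covariance $\Gamma$. By the Schur complement formula, the rows of $X_J$ have precision matrix $\Xi-R$, where
$$\Xi=I+\theta\sum_{g'\ne g\text{ in }J}W_{g'}W_{g'}^{\rm T}-W_0\Gamma W_0^{\rm T},$$
$$R=W_g(\Gamma-\theta I)W_g^{\rm T}+W_g\Gamma W_0^{\rm T}+W_0\Gamma W_g^{\rm T}.$$
Both $\Xi$ and $\Xi-R$ have eigenvalues in $[1/2,3/2]$. The matrices $\Xi$, $W_0$ and $\Gamma$ are functions of $\mathcal O$.

Draw $X_J'$ with i.i.d. $N(0,\Xi^{-1})$ rows. Since $|J|=n$, we have $\|X_J'\|^2\le18n$ with probability $1-o(1)$. On that event, the noise $\sigma X_J'G\Gamma$ has covariance at most $18n\sigma^2I\otimes\Gamma^2\preceq I\otimes\Gamma$. Set
$$X'_{J^c}=X_J'(W_0+Y)\Gamma+G',$$
where $G'$ is fresh Gaussian noise that raises the total covariance to $I\otimes\Gamma$. This reproduces the conditional law of $X_{J^c}$ exactly. If a required bound fails, output zero.

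By Pinsker's inequality, using $\Xi$ in place of $\Xi-R$ costs at most $C\sqrt n\|R\|_F$ in total variation. It remains to show that $n\|R\|_F^2\to0$ in probability.

*Step 2: reduction to two variances.* Given $\mathcal O$ and $y_g$, the pool columns $w_l$ of $W_g$ are i.i.d. and symmetrically distributed. Let $e_2$ and $e_4$ be the conditional means of $|w_l|_2^2$ and $|w_l|_2^4$. They depend only on $|K_g|$, and (B.1)–(B.2) give
$$\mathrm Ee_2^2\le C(tk/f)^2/q^2\le Ck/q^2,\qquad\mathrm Ee_4\le Ctb^2k^2/q.$$
When $\|W_0\|\le1/8$, each cross term of $R$ has conditional mean squared Frobenius norm at most $Cne_2$.

For the first term of $R$, separate the diagonal of $\Gamma$ from its other entries. Symmetry of the $w_l$ gives
$$\mathrm E\{\|W_g(\Gamma-\theta I)W_g^{\rm T}\|_F^2\mid\mathcal O,y_g\}\le e_2^2(\mathrm{tr}\,\Gamma_{PP}-q\theta)^2+e_4\sum_{l\in P}(\Gamma_{ll}-\theta)^2+2e_2^2\|\Gamma_{PP}\|_F^2.$$
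By (B.3), the two squared deviations have means $\mathrm{var}(\mathrm{tr}\,\Gamma_{PP})$ and $v=\mathrm{var}(\Gamma_{ll})$.

Removing all groups of one cell changes $\Theta$ by a matrix of rank at most $2n$. Outside an event of probability $O(p^{-10})$, it therefore changes $\mathrm{tr}\,\Gamma_{PP}$ by at most $Cn$. Applying (F4) to the cells gives $\mathrm{var}(\mathrm{tr}\,\Gamma_{PP})\le Cpn$. Since $\Gamma$ is independent of $K_g$ and $\|\Gamma_{PP}\|_F^2\le4q$,
$$n\,\mathrm E\{\|R\|_F^2\,\mathbb I(\|W_0\|\le1/8)\}\le Cn^2k/p+Cnb^2tk^2v.\tag{B.5}$$
The first term tends to zero by Condition 2.

*Step 3: the variance $v$.* In Design I, and in Design II with $k\le L$, use $v\le1$. The last term of (B.5) is then at most $CLtk=o(1)$.

In Design II with $k>L$, let $w$ be column $l$ of $\sum W_{g'}$, summed over the groups outside $J$. Since $\Theta_{PP}=I$, on the tame event $\Gamma_{ll}-1=w^{\rm T}\Gamma w\le2|w|_2^2$. Given the member sets, $w$ is a sum of independent symmetric vectors. Their second moments sum to at most $4t/f$, and their fourth moments have expected sum at most $Ctb^2k$. Thus
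$$v\le4\mathrm E|w|_2^4\le C(t^2/f^2+tb^2k)\le Ct^2k.$$
Here $nb^2=1/720$, so the last term of (B.5) is $O\{(tk)^3\}=o(1)$.

In Design III the groups are independent. Define $\Gamma^0$ as $\Gamma$ was defined, but with one group $g'$ outside $J$ removed. Write $J'$ for its cell and $y,z$ for its vectors. Outside an event of probability $O(p^{-10})$, we have $|y|_2^2\ge k/2$, $|z|_2^2\ge N/2$ and
$$\Gamma-\Gamma^0=\Gamma^0(\Theta_{g'}\Gamma\Theta_{g'}-\Theta_{g'})\Gamma^0.$$
The middle factor is symmetric, has bounded norm, and has range in the span of the orthogonal vectors $y$ and $z$. With $u_l=\Gamma^0e_l$, it follows that
$$|\Gamma_{ll}-\Gamma^0_{ll}|\le C\{(y^{\rm T}u_l)^2/k+(z^{\rm T}u_l)^2/N\}.$$
The vector $u_l$ is independent of $(y,z)$ and has norm at most 2. Hence
$$\mathrm E\{(y^{\rm T}u_l)^4\mid u_l\}\le C(k/n)\sum_{i\in J'}u_{li}^2,$$
and these bounds sum over $l$ to at most $Ck$. The corresponding sum for $z$ is at most $CN$. Since $N\ge k$,
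$$\sum_{l\in P}\mathrm E(\Gamma_{ll}-\Gamma^0_{ll})^2\le C/k.$$
There are at most $ph/k$ groups, so (F4) gives $v\le Ch/k^2$. The last term of (B.5) is at most $Cht=o(1)$. ∎

### Web Appendix C. Proofs of the lower bounds

**Proof of Theorem 2.** Suppose that some procedure has risk at most $1-\eta$ along a subsequence. Passing to a further subsequence, we may assume either $t\ge c\lambda$ or $t=o(\lambda)$.

*Case 1: $t\ge c\lambda$.* In this case $t$ is of smaller order than the second term in the stated rate. Take $h=1$, and let $k/m\to\infty$ so slowly that (B.1) holds and
$$t\sqrt k/\lambda=o(s_1)\ \text{ in (i)},\qquad tn\min\{k/L,(k/L)^{1/2}\}=o(s)\ \text{ in (ii)}.$$
Use Design I for (i) and Design II for (ii). In Design II, the second condition says that $d=o(s)$. By Lemma 3, the prior lies in the required class with probability tending to one. Lemma 4 then supplies $g$ and $j$ satisfying (B.4). We condition on $j\in K_g$.

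With probability tending to one, $|K_g|\le2k$. Given $\mathcal O$ and such a $y_g$, the pool columns of $Y$ are i.i.d. Gaussian location mixtures. Put $a_0=b^2/\sigma^2=36nb^2$, and let $w,w'$ be independent copies of a pool column of $W_g$. The chi-square divergence of the law of $Y$ from that of $\sigma G$ satisfies
$$1+\chi^2=\big(\mathrm Ee^{w^{\rm T}w'/\sigma^2}\big)^q\le\exp\Big[\frac{N^2}q\{1+f^2(e^{a_0}-1)\}^{2k}\Big].$$
If $f=1$, the power of the expression in braces is $e^{2ka_0}=p^{1/10}$. Otherwise $f^2=L/k$ and $a_0=1/20$, and it is at most $p^{0.11}$. Since $N^2/q\le2p^{-1/3}$, we have $\chi^2\to0$.

By Lemma 5, the probability in (B.4) changes by $o(1)$ if the data are generated from $(\mathcal O,\sigma G)$. For those data, $\mathcal L_j$ is independent of $K_g$ given $\mathcal O$. Each node other than $j$ belongs to $K_g$ with conditional probability at most
$$\frac{k/n}{1-(H-1)k/n}\le\frac{2k}n.$$
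Thus $\mathrm E|\mathcal L_j\cap K_g|\le2Dk/n$. This is $o(k)$, because $D\le CtknL^2=o(n)$. Markov's inequality now contradicts (B.4).

*Case 2: $t=o(\lambda)$.* Make each pair an edge independently with probability $4m/p$. Let $\Theta$ be $I$ plus $2t$ times the adjacency matrix, and generate the data as in Web Appendix B.

With probability $1-O(p^{-10})$, all degrees are at most $30(m+L)$. The matrix $\ell_1$ norm of $\Theta-I$ is then $o(1)$, so $\Omega$ is in the required class and $\mathcal M_t$ is the edge set. With probability tending to one, this set has between $mp$ and $3mp$ elements.

Replace $\mathcal T$ by the empty set whenever $|\mathcal T|>6mp/\eta$. As at the start of the proof of Lemma 4, the modified procedure finds at least $c\eta^2mp$ edges in expectation.

For a pair $e$, let $\mathbb P_{e,1}$ and $\mathbb P_{e,0}$ be the laws given that $e$ is present or absent. Condition also on the other pairs, and suppose they obey the degree bound. The two precision matrices are then well conditioned and differ by $O(t)$ in Frobenius norm. Their $n$-sample likelihood ratio has second moment at most $e^{Cnt^2}=p^{o(1)}$. By the Cauchy–Schwarz inequality,
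$$\mathbb P_{e,1}(e\in\mathcal T)\le O(p^{-10})+p^{o(1)}\mathbb P_{e,0}(e\in\mathcal T)^{1/2}.$$
Also $\sum_e\mathbb P_{e,0}(e\in\mathcal T)\le2\mathrm E|\mathcal T|\le12mp/\eta$. The expected number of edges found is therefore at most
$$(4m/p)\,p^{1+o(1)}(mp)^{1/2}=o(mp),$$
since $m\le p^{1/3}$. This is a contradiction. ∎

**Proof of Theorem 3.** Suppose that a polynomial-time procedure has risk at most $1-\eta$ for infinitely many $n$. We construct a test that violates Condition 3.

*Step 1: parameters.* Put
$$\epsilon=\delta/16,\qquad u=n^{1+\delta/2}t,\qquad V=\lceil u^{2/(1+2\epsilon)}\rceil,\qquad\kappa=\lceil V^{1/2-\epsilon}\rceil.$$
Use Design III with
$$k=n(\kappa-1)/(V-1)\sim n^{-\delta/2}/t,\qquad h=\lceil10m/k\rceil.$$
The assumptions on $t$ give $k\ge n^{\delta/2}/2$ and
$$ht\le t+11n^{\delta/2}mt^2\le2n^{-\delta}s/n$$
for large $n$. Thus (B.1) holds. Moreover, $d\le ChtnL^3=o(s)$ and $D\le n^{1-\delta/2}$. Lemmas 3 and 4 supply $g$ and $j$ satisfying (B.4).

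Since $n^{(1+\delta)/2}\le u\le n$, we have $u^2n^{-\delta/4}\le V\le n^2$. Also $n\le u^2n^{-\delta}$ and $Nn/k\sim4L^2u^2n^{-\delta/2}$. Therefore
$$n+Nn/k=o(V),\qquad\kappa^2\ge Vn^{-\delta/4}.\tag{C.1}$$
In particular, time polynomial in $p$ is polynomial in $V$.

*Step 2: the test.* Given a graph on $V$ vertices, do the following for every vertex $v$. By a fixed rule, set aside $\lceil2Nn/k\rceil$ other vertices as *column vertices*. Divide the remaining vertices other than $v$ into as many blocks of size $n-1$ as possible. By (C.1), there are $\{1-o(1)\}V/n$ blocks. For each block, perform four operations.

1. Identify $v$ with $j$, and the block with $J\setminus\{j\}$. Mark each pool node independently with probability $Nn/(kq)$. Identify the marked nodes with distinct column vertices. If there are too many, return an empty list.

2. Let $\varphi$ be the standard normal density, and let $\psi$ be the $N(6/L,1)$ density conditioned on $[-L/100,L/100]$. For large $n$, $\psi\le2\varphi$. For $i\in J$ and marked $l$, draw entry $(i,l)$ from $\psi$ if the corresponding vertices are adjacent, and from $2\varphi-\psi$ otherwise. Fill the unmarked columns with standard normal variables.

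3. Multiply the rows and columns by independent random signs, and the whole matrix by $\sigma$. Call the result $Y$.

4. Draw $\mathcal O$, apply the map of Lemma 5, and run the procedure. Return the vertices of the block that correspond to $\mathcal L_j$.

Let $S_v$ be the union of the returned lists. Then
$$|S_v|\le VD/(n-1)\le2Vn^{-\delta/2}.\tag{C.2}$$
Declare a clique present if, for some $v$, the number of edges inside $S_v$ exceeds
$$\frac12\binom{|S_v|}2+|S_v|(\log V)^{1/2}.$$

*Step 3: size.* The set $S_v$ depends on the graph only through pairs that meet a column vertex. Under the null, the edges inside $S_v$ are therefore conditionally independent fair bits. Hoeffding's inequality and a union bound give a type I error of at most $V^{-3}$.

*Step 4: power.* Condition on $v$ belonging to the planted clique, and consider one block. By (F5) and (C.1), the clique indicators of its vertices and of the column vertices are within total variation $o(1)$ of independent Bernoulli($k/n$) variables. Too many pool nodes are marked with probability $o(1)$.

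A fair adjacency bit is converted exactly into $N(0,1)$. A clique edge is converted into $N(6/L,1)=N(b/\sigma,1)$, with total variation error at most $e^{-cL^2}$. These errors sum to $o(1)$ over the $nq$ entries. Under the independent indicators, each pool node is marked and in the clique with probability $N/q$.

Let $K_g$ be the set of clique vertices among $v$ and the block. We have shown that $(K_g,Y)$ is within $o(1)$ of its law in Lemma 5. In Design III, $\mathcal O$ is independent of this pair. By Lemma 5 and (B.4), the returned list contains at least $ck$ clique vertices in expectation, where $c$ depends on $\eta$.

Summing over the blocks, $S_v$ contains at least $c\kappa/2$ clique vertices in expectation. It never contains more than $\kappa$, so it contains at least $c\kappa/4$ with probability at least $c/4$. On that event, the conditional mean of its edge count exceeds $\frac12\binom{|S_v|}2$ by at least $c'\kappa^2$. By (C.1)–(C.2), this excess is of larger order than $|S_v|(\log V)^{1/2}$. Hoeffding's inequality shows that $v$ then triggers the test with conditional probability $1-o(1)$.

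Averaging over the clique vertices $v$, the test has power at least $c/4-o(1)$, while its size tends to zero. This holds for infinitely many $V$ and contradicts Condition 3. ∎
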